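\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\play}{\mathit{play}}
\newcommand{\out}{\mathit{out}}
\newcommand{\RAT}{\mathit{RAT}}
\newcommand{\IA}{\mathit{IA}}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\PR}{\mathcal{PR}}
\newcommand{\strat}{\mathbf{s}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lang}{\mathcal{L}}

\begin{document}

\begin{titlepage}
\title{A Classification of the Solution Concepts Definable from Rationality, Belief, and Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern and Pass characterize iterated admissibility in a logic of rationality and probabilistic belief that has a consistency operator $\Diamond$. Here it is determined which solution concepts for finite games can be characterized in such a logic, and how often $\Diamond$ must be used. Formulas may depend on the strategy sets, but refer to payoffs only by saying that a player is rational. For formulas with finitely many numerical comparisons and $\Diamond$-subformulas (common belief is allowed), one invariant of the concept, its \emph{reversal number} $\rho$, settles both questions: a characterization exists iff $\rho$ is finite, and the least number of $\Diamond$-subformulas is $\lceil\log_2(\rho+1)\rceil$. For iterated admissibility in $N\times N$ games this number is $\Theta(N)$, and exponentially many are needed at any fixed nesting depth. Hence no single finite sentence, even with common belief and quantifiers over strategies, characterizes iterated admissibility in all games. By contrast, the forward-induction outcomes of generic games on a fixed tree (with perfect recall and no chance moves) need no $\Diamond$ at all, while $\rho$ is infinite for the strategies used in Nash or correlated equilibrium. With unrestricted countable formulas, a Borel solution concept can be characterized iff it depends only on best responses.
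\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\section{Introduction}

An \emph{epistemic characterization} of a solution concept is a condition on the players' rationality and beliefs under which exactly the strategies selected by the concept can be played. The standard example is rationalizability, which is characterized by rationality and common belief in rationality \citep{TW88}. This condition is the same whatever the payoffs are, and checking it at a state requires looking only at what is done and believed there.

Iterated admissibility, the iterated deletion of weakly dominated strategies, has resisted such a treatment \citep{Sam92}. \citet{BFK08} (BFK from now on) obtain it in \emph{complete} structures, which contain a type for every possible belief. Across arbitrary structures their condition yields the weaker notion of a self-admissible set. Rich structures are also used by \citet{Yang15}, \citet{Lee16}, and \citet{KL23}. The situation for forward induction is similar \citep{BS02,BF12}.

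\citet{HP09,HP19} (HP from now on) avoid complete structures by adding an operator to the language. The formula $\Diamond\varphi$ says that $\varphi$ is consistent, that is, true at some state of some structure. With it they can say that a player considers possible every strategy consistent with what he assumes about the others. (The definitions of \citet{Perea12} quantify over models in a similar way.) Thus $\Diamond$ marks the places where a characterization appeals to possibilities outside the structure at hand, and HP make new appeals at every round of deletion. Is that necessary, or have we just not found the right formula? More generally, which solution concepts have a logical characterization, and at what cost?

Here we answer these questions for HP's logic, extended with common belief and linear inequalities between probabilities. Fix the strategy sets. A \emph{test} asks whether a given strategy is a best response (or fails to be one) to some belief in a given polyhedron. A finite set of tests orders games according to which tests they pass. The \emph{reversal number} $\rho$ of a solution concept is the largest number of times that the concept can lose a prediction as we move up this order, for the best choice of tests. We show that a concept is characterized by a finite, payoff-independent formula with $d$ nested layers of consistency checks, of sizes $b_1,\ldots,b_d$, iff
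\[
\rho<(b_1+1)\cdots(b_d+1).
\]
Common belief does not change this criterion. Neither does any other use of countable conjunction, as long as the formula makes only finitely many numerical comparisons.

We then estimate $\rho$ for the main solution concepts. For iterated admissibility in $N\times N$ games, $\rho=2^{\Theta(N)}$. The lower bound comes from games in which iterated deletion computes the binary digits of a payoff parameter. It follows that $\Theta(N)$ consistency checks are necessary and sufficient, and that polynomially many suffice only if they are nested to depth $\Omega(N/\log N)$. So the depth of HP's formulas is optimal up to a logarithmic factor among formulas with polynomially many checks, and no single sentence does for iterated admissibility what common belief in rationality does for rationalizability. The lower bound persists when probabilities are replaced by lexicographic sequences of probabilities.

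Forward induction turns out to be quite different. For generic payoffs on a fixed tree with perfect recall and no chance moves, the extensive-form rationalizable \emph{outcomes} have $\rho=0$. They can therefore be characterized with standard probability, in all structures, and without $\Diamond$. At the other extreme, the strategies used in Nash or correlated equilibrium have $\rho=\infty$, already in $4\times2$ games. Finally, if we allow arbitrary countable formulas, then a Borel solution concept has a characterization iff it depends only on the best-response correspondence.

Two remarks on scope are in order. First, as in HP, payoffs enter the language only through the propositions ``player $i$ is rational''. We do not claim the bounds on $\Diamond$ for languages with other payoff-dependent primitives. We do show that even if the language can say which \emph{unplayed} strategies are best responses, a characterization of iterated admissibility without $\Diamond$ needs exponentially large structures. Second, our positive results are existence theorems. The formulas they produce depend on the strategy sets, may be very long, and need not describe a natural way of reasoning.

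The role of monotonicity in epistemic characterizations has been studied by \citet{vB07} and \citet{AZ10}, who vary the set of remaining strategies in one game; we vary the game. \citet{HM16} remark that some concepts, such as iterated regret minimization, cannot be characterized by common knowledge of rationality. \citet{Zoble26} studies the set-theoretic strength of common-belief representations in infinite games. We know of no earlier classification of the concepts definable in HP's logic, or lower bound on the number of consistency checks. The counting argument in our classification adapts the theorem of \citet{Markov58} on the number of negations in a Boolean circuit, and the related mind-change technique for oracle queries \citep{Beigel91}. What has to be shown here is that $\Diamond$ plays the role of negation, and that reasoning about beliefs, however deeply nested, is monotone.

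\section{Characterizing Solution Concepts}\label{sec:main}

Fix $n\ge2$ players and finite strategy sets $\Sigma_1,\ldots,\Sigma_n$, with product $\vec\Sigma$. We identify a game with its profile $u$ of payoff functions. A \emph{conjecture} of player $i$ is an element of $\Delta(\Sigma_{-i})$, the set of distributions on the other players' strategy profiles.

A \emph{structure} is a tuple $M=(\Omega,\strat,\F,\PR_1,\ldots,\PR_n)$, where $\F$ is a countably generated $\sigma$-algebra on $\Omega$, the map $\strat:\Omega\to\vec\Sigma$ is measurable, and $\PR_i(\omega)$ is a probability measure on $\F$. We require that $\omega\mapsto\PR_i(\omega)(E)$ be measurable for each $E\in\F$, and that $\PR_i(\omega)$ give probability 1 to the states where $\strat_i$ and $\PR_i$ have the same values as at $\omega$.\footnote{A measurable structure in HP's sense takes this form once $\F$ is cut down to the $\sigma$-algebra generated by the formulas of their countable language $\Lang^3$. This does not change the truth of any formula.} The conjecture of $i$ at $\omega$ is the distribution of $\strat_{-i}$ under $\PR_i(\omega)$. Note that a structure does not specify payoffs.

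The language $\Lang^\infty$ is built from the propositions $\mathit{true}$, $\play_i(\sigma)$, and $\RAT_i$ using negation, countable conjunction, the operators $B_i$ and $\Diamond$, and \emph{inequalities} $\sum_{h=1}^r\alpha_h\pr_i(\varphi_h)\ge\alpha$ with real coefficients, as in \citet{FH94}. The connectives have their usual meaning, and
\begin{itemize}
\item $(M,u,\omega)\models\play_i(\sigma)$ iff $\strat_i(\omega)=\sigma$;
\item $(M,u,\omega)\models\RAT_i$ iff $\strat_i(\omega)$ is a best response in $u$ to $i$'s conjecture at $\omega$;
\item in an inequality, $\pr_i(\varphi)$ denotes the $\PR_i(\omega)$-probability of the set of states where $\varphi$ holds, and $B_i\varphi$ holds iff this probability is 1;
\item $(M,u,\omega)\models\Diamond\varphi$ iff $(M',u,\omega')\models\varphi$ for some $M'$ and $\omega'$.
\end{itemize}
Every formula defines a measurable set, and the truth of $\Diamond\varphi$ depends only on $u$. We write $\langle B_i\rangle$ for $\neg B_i\neg$. A \emph{$\Diamond$-subformula} is a subformula of the form $\Diamond\psi$; repeated occurrences are counted once.

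A formula is \emph{finite} if all its conjunctions are finite. It is \emph{tame} if it has only finitely many distinct inequalities and $\Diamond$-subformulas among its subformulas. Common belief in a tame formula is tame, since it is a countable conjunction built using only the operators $B_i$. HP's language $\Lang^3$ consists of finite formulas, and their language $\Lang^4$ is contained in $\Lang^\infty$. Their formulas for $k$ rounds of admissibility are finite. Their formulas for \emph{strong} admissibility are not tame; such formulas are covered in Section~\ref{sec:inf}.

\begin{definition}
Let $\G$ be a set of games and let $o$ map $\vec\Sigma$ onto a set $Z$. A \emph{solution concept} $S$ assigns a set $S(u)\subseteq Z$ to each $u\in\G$. A formula $\varphi$ \emph{characterizes} $S$ if, for all $u\in\G$,
\[
S(u)=\{o(\strat(\omega)) : (M,u,\omega)\models\varphi \mbox{ for a structure $M$ and a state $\omega$ of $M$}\}.
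\]
\end{definition}

Taking $o(\vec\sigma)=\sigma_i$ gives characterizations of player $i$'s strategies, as in HP. In Section~\ref{sec:fi}, $o(\vec\sigma)$ will be a terminal node. Let $\out(z)$ be the Boolean combination of $\play$ propositions that says $o(\strat(\omega))=z$.

\begin{definition}
A formula has \emph{budget} $(b_1,\ldots,b_d)$ if its $\Diamond$-subformulas can be divided into layers $1,\ldots,d$, with at most $b_l$ in layer $l$, so that whenever $\Diamond\psi$ is in layer $l$, every $\Diamond$-subformula of $\psi$ is in an earlier layer. We allow $d=0$, in which case the formula is \emph{$\Diamond$-free}.
\end{definition}

We next define the invariant, which involves no logic. By a \emph{polyhedron} we mean the solution set of finitely many weak or strict linear inequalities. Linear images of polyhedra are polyhedra, by Fourier--Motzkin elimination.

\begin{definition}
A \emph{test} is a tuple $(i,\sigma,P,\pm)$, where $\sigma\in\Sigma_i$ and $P\subseteq\Delta(\Sigma_{-i})$ is a polyhedron. A game \emph{passes} $(i,\sigma,P,+)$ if $\sigma$ is a best response to some $q\in P$. It passes $(i,\sigma,P,-)$ if there is some $q\in P$ to which $\sigma$ is not a best response. In either case $q$ is a \emph{witness}.

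Given a finite set $\T$ of tests, write $u\preceq_\T u'$ if $u'$ passes every test in $\T$ that $u$ passes. A \emph{reversal} in a chain $u^0\preceq_\T\cdots\preceq_\T u^L$ of games in $\G$ is an index $t$ such that $S(u^t)\not\subseteq S(u^{t+1})$. Let $\rho_\T(S)$ be the supremum of the number of reversals in such a chain. The \emph{reversal number} of $S$ is $\rho(S)=\min_\T\rho_\T(S)\in\{0,1,\ldots,\infty\}$.
\end{definition}

\begin{theorem}\label{thm:main}
For every solution concept $S$ and all natural numbers $b_1,\ldots,b_d$, the following are equivalent:
\begin{itemize}
\item[(a)] $\rho(S)<\prod_{l=1}^d(b_l+1)$;
\item[(b)] $S$ is characterized by a finite formula with budget $(b_1,\ldots,b_d)$;
\item[(c)] $S$ is characterized by a tame formula with budget $(b_1,\ldots,b_d)$.
\end{itemize}
\end{theorem}

\begin{proof}
We need two lemmas. The first moves a model from one game to another that passes more tests. The second builds a state at which prescribed strategies and conjectures are considered possible.

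\begin{lemma}\label{lem:transfer}
For every tame $\varphi$ there is a finite set $\T$ of tests with the following property. Suppose that $u\preceq_\T u'$, that $\chi$ is a subformula of $\varphi$, and that each $\Diamond$-subformula of $\chi$ has the same truth value in $u$ and $u'$. If $(M,u,\omega)\models\chi$, then $(M',u',\omega)\models\chi$ for some structure $M'$ with the same states and strategies as $M$.
\end{lemma}

\begin{proof}
Let $\psi_1,\ldots,\psi_r$ be the formulas that occur as arguments of some $\pr_i$ in $\varphi$, and let $\Lambda=\vec\Sigma\times\{0,1\}^r$. A distribution on $\Lambda$ gives a truth value to each of $i$'s inequalities in $\varphi$, if we read $\pr_i(\psi_h)$ as the probability that bit $h$ is 1. Put two distributions in the same \emph{$i$-cell} if they have the same support and give the same truth values to these inequalities. There are finitely many $i$-cells, and each is a polyhedron. For an $i$-cell $Q$, let $P_Q$ be the set of marginals on $\Sigma_{-i}$ of its members. Let $\T$ consist of all tests $(i,\sigma,P_Q,\pm)$.

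Now let $u$, $u'$, $\chi$, and $M$ be given. For each choice of $i$, $\sigma$, $Q$, and sign such that $u'$ passes the corresponding test, fix a distribution in $Q$ whose marginal is a witness. Let $\lambda:\Omega\to\Lambda$ record the strategy profile and the truth values of $\psi_1,\ldots,\psi_r$ in $(M,u)$.

Consider a state $\omega$ and a player $i$. Let $Q$ be the $i$-cell containing the distribution of $\lambda$ under $\PR_i(\omega)$. Take the sign to be $+$ if $(M,u,\omega)\models\RAT_i$ and $-$ otherwise. Then $u$ passes $(i,\strat_i(\omega),P_Q,\pm)$, so $u'$ does too. Let $p\in Q$ be the distribution fixed for this choice, and set
\begin{equation}\label{eq:reweight}
\PR_i'(\omega)(E)=\sum_{\ell:\,p(\ell)>0}p(\ell)\,\PR_i(\omega)(E\mid\lambda=\ell).
\end{equation}
Since all members of $Q$ have the same support, this measure is well defined and has the same null sets as $\PR_i(\omega)$. Under it, $\lambda$ has distribution $p$. The choice of $p$ is constant on each of finitely many measurable sets, so $\PR_i'$ is measurable. Moreover, $\PR_i'(\omega)$ is determined by $\strat_i(\omega)$ and $\PR_i(\omega)$, so $i$ is still certain of his strategy and beliefs. Thus we have a structure $M'$.

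We show by induction that each subformula of $\chi$ defines the same set in $(M',u')$ as in $(M,u)$. This is clear for $\play_i(\sigma)$ and the connectives. It holds for $\RAT_i$ by the choice of $p$, and for $\Diamond$-subformulas by assumption. It holds for $B_i\psi$ because null sets are unchanged. Finally, the arguments of an inequality define the same sets as before, and the old and new distributions of $\lambda$ lie in the same cell, so the inequality keeps its truth value.
\end{proof}

\begin{lemma}\label{lem:witness}
For each $i$, let $A_i\subseteq\Sigma_i\times\Delta(\Sigma_{-i})$ be finite and nonempty, and let $\vec\sigma\in\vec\Sigma$. There is a state of a finite structure at which $\vec\sigma$ is played and, for all $j\ne i$, the strategy--conjecture pairs of $i$ to which $j$ gives positive probability are exactly those in $A_i$.
\end{lemma}

\begin{proof}
Give player $i$ a type for each element of $A_i$, a \emph{default} type for each strategy, and a \emph{root} type. The states are the type profiles, and each player is certain of his own type. The default type for $\sigma$ plays $\sigma$ and has a uniform belief over the others' default types. The type $(\sigma,q)$ plays $\sigma$ and believes that the others have default types, distributed according to $q$. The root type plays $\sigma_i$ and has a uniform belief over $\prod_{j\ne i}A_j$. The profile of root types is the required state.
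\end{proof}

We now show that (c) implies (a). Suppose that $\varphi$ is as in (c), and take $\T$ from Lemma~\ref{lem:transfer}. Let $\nu_l(u)$ be the number of formulas in layer $l$ that are true in $u$, and let $\nu(u)=(\nu_1(u),\ldots,\nu_d(u))$. Consider games $u\preceq_\T u'$ in $\G$. If they agree on all the $\Diamond$-subformulas, then $\nu(u)=\nu(u')$, and the lemma with $\chi=\varphi$ gives $S(u)\subseteq S(u')$. Otherwise, let $l$ be the first layer on which they disagree. If $\Diamond\psi$ is in layer $l$ and is true in $u$, then it is true in $u'$, by the lemma with $\chi=\psi$. Hence $\nu_l(u)<\nu_l(u')$, while the earlier coordinates agree. So $\nu$ is lexicographically nondecreasing along a chain and increases at each reversal. It has at most $\prod_l(b_l+1)$ values, which gives (a).

To see that (a) implies (b), choose $\T$ with $\rho_\T(S)=\rho(S)$. For any test $T=(i,\sigma,P,\pm)$, let $W_T$ be the finite $\Diamond$-free formula
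\[
\langle B_{i+1}\rangle\bigl(\play_i(\sigma)\wedge{\pm}\RAT_i\wedge\mbox{``$i$'s conjecture is in $P$''}\bigr),
\]
where $i+1$ is taken modulo $n$ and $-\RAT_i$ means $\neg\RAT_i$. If $W_T$ holds at some state in the game $u$, then $u$ passes $T$. For a set $U\subseteq\G$ that is upward closed in $(\G,\preceq_\T)$, let
\[
[U]=\bigvee_{v\in U}\ \bigwedge\{W_T: T\in\T,\ v\mbox{ passes }T\}.
\]
There are only finitely many distinct disjuncts. If $u\in\G\setminus U$, then $[U]$ is unsatisfiable in $u$. If $u\in U$, then $[U]$ is satisfiable in $u$ together with any given strategy profile: apply Lemma~\ref{lem:witness} to sets $A_i$ that contain a witnessing pair for each test in $\T$ passed by $u$.

Let $r(u)$ be the largest number of reversals in a chain ending at $u$. If $u\preceq_\T u'$, then appending $u'$ to such a chain shows that $r(u)\le r(u')$, and that equality implies $S(u)\subseteq S(u')$. By (a), we can identify the values $0,\ldots,\rho(S)$ of $r$ with an initial segment of $\prod_l\{0,\ldots,b_l\}$ in the lexicographic order. We write $r(u)=(r_1(u),\ldots,r_d(u))$ accordingly.

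By induction on $l$, we define formulas $\delta_{l,a}$, for $1\le a\le b_l$, that are true in $u\in\G$ iff $r_l(u)\ge a$. Suppose that this has been done for the earlier layers. For each $c\in\prod_{h<l}\{0,\ldots,b_h\}$, some Boolean combination $\chi_c$ of the earlier formulas says that $r(u)$ begins with $c$. The set $U_{c,a}=\{u\in\G:r(u)\ge(c,a,0,\ldots,0)\}$ is upward closed. Put
\[
\delta_{l,a}=\Diamond\bigvee_c\bigl(\chi_c\wedge[U_{c,a}]\bigr).
\]
In a game $u\in\G$ exactly one $\chi_c$ is true, and for that $c$ we have $u\in U_{c,a}$ iff $r_l(u)\ge a$. So $\delta_{l,a}$ is as required.

Finally, for a vector $c$ of length $d$ and $z\in Z$, let $V_{c,z}$ be the upward closure of $\{v\in\G:r(v)=c,\ z\in S(v)\}$. If $r(u)=c$, then $u\in V_{c,z}$ iff $z\in S(u)$, because $S$ is monotone among games with the same value of $r$. Therefore
\[
\bigvee_{c,z}\bigl(\chi_c\wedge\out(z)\wedge[V_{c,z}]\bigr)
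\]
characterizes $S$. It is finite, and its only $\Diamond$-subformulas are the $\delta_{l,a}$.

Since finite formulas are tame, (b) implies (c).
\end{proof}

A formula has at most $d$ $\Diamond$-subformulas iff it has budget $(1,\ldots,1)$ with $d$ entries. This gives the following.

\begin{corollary}\label{cor:number}
A solution concept $S$ is characterized by a tame formula iff $\rho(S)<\infty$. In that case, the least number of $\Diamond$-subformulas in such a formula is $\lceil\log_2(\rho(S)+1)\rceil$, and a finite formula attains it.
\end{corollary}

For example, rationalizability has reversal number 0, since rationality and common belief in rationality is tame and $\Diamond$-free.

\section{Iterated Admissibility}\label{sec:ia}

Say that $\sigma\in\Sigma_i$ is \emph{justified by} $Y\subseteq\Sigma_{-i}$ if it is a best response to a conjecture whose support is exactly $Y$. \citet{Pearce84} showed that this holds iff no mixed strategy weakly dominates $\sigma$ on $Y$. Iterated deletion is thus described by $X_i^0=\Sigma_i$,
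\[
X_i^{k+1}=\{\sigma\in X_i^k:\sigma\mbox{ is justified by }X_{-i}^k\},
\]
and $X_i^\infty=\bigcap_kX_i^k$. We write $X^k(u)$ for the product of these sets in the game $u$. The conjectures with a given support form a polyhedron, so ``$\sigma$ is justified by $Y$'' is a test. We call these finitely many tests the \emph{support tests}.

In this section, $\G$ is the set of all two-player games in which each player has $N$ strategies, and $\IA^k$ is the solution concept $u\mapsto X_2^k(u)$. The formula for $\IA^k$ in \citet[Theorem 3.1]{HP19} has $O(kN)$ $\Diamond$-subformulas, nested to depth $k$. Since deletion stops within $2N$ rounds, $\IA^\infty=\IA^{2N}$.

\begin{theorem}\label{thm:ia}
For $1\le k\le\infty$ and $m=\lfloor\min(k/2,N/4)\rfloor$, we have $2^m\le\rho(\IA^k)+1\le4^N$.
\end{theorem}

\begin{proof}
For the upper bound, let $\T$ be the set of support tests and suppose that $u\preceq_\T u'$. If $X^h(u)=X^h(u')$, then $X^{h+1}(u)\subseteq X^{h+1}(u')$. So either the two deletion processes coincide, or the sequence $(|X_1^h|+|X_2^h|)_{h\ge0}$ is lexicographically larger for $u'$. Such a sequence decreases strictly until it becomes constant, so it is determined by its set of values, a subset of $\{1,\ldots,2N\}$. A chain therefore has fewer than $4^N$ reversals.

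For the lower bound, we can assume that $m\ge1$. We construct games $u^t$ for $t=0,\ldots,2^m-1$. Player 2's strategies, the \emph{columns}, are divided into \emph{blocks}
\[
C_0=\{w_1,\ldots,w_m,e_2,\ldots,e_m\},\qquad C_j=\{y_j,\bar y_j\}\quad(1\le j\le m).
\]
Player 1's strategies are the \emph{outer} rows $a_0,\ldots,a_m$ and the \emph{inner} rows $x_1,\ldots,x_m$, $c_1,\ldots,c_m$. Each player has at most $4m$ strategies. We bring the number up to $N$ with copies of $c_1$ and $w_1$, which behave just like the originals and will not be mentioned again. Intuitively, $x_j$ asks whether the $j$th binary digit of $t$ is 1, block $C_j$ stores the answer, and the $c_j$ and $e_j$ form a clock that determines when the answer is read.

Player 2's payoffs do not depend on $t$:
\begin{itemize}
\item $w_j$ earns 1 against $a_0$ and 0 otherwise;
\item $\bar y_j$ earns 1 against $a_j$ and 0 otherwise;
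\item $y_j$ earns 1 against $a_j$ and $c_j$, $-1$ against $x_j$, and 0 otherwise;
\item $e_{j+1}$ earns 2 against $c_j$ and $-1$ otherwise.
\end{itemize}

To define player 1's payoffs, we give each inner row $r$ a \emph{cost} $\kappa(r,y)$ at each column $y$. On $C_0$ all costs are $2^m$, except that $\kappa(x_j,w_j)=2^{m-j}$ and, for $j\ge2$, $\kappa(c_j,e_j)=0$. Outside $C_0$ all costs are 0, except that $\kappa(x_j,\bar y_h)=2^{m-h}$ for $h<j$. The games have two further parameters, a strictly positive probability vector $\theta=(\theta_0,\ldots,\theta_m)$ and a number $\eta>0$. For $y\in C_l$ and inner $r$, let
\[
u_1^t(a_h,y)=\frac{\mathbf 1[h=l]}{\theta_l}-1,\qquad
u_1^t(r,y)=\eta\Bigl(t+\frac12-\frac{\kappa(r,y)}{\theta_l}\Bigr).
\]

For a conjecture $q$ of player 1, let $\hat q=(q(C_0),\ldots,q(C_m))$. The best outer row earns $g(\hat q)$, where $g(\xi)=\max_l\xi_l/\theta_l-1$. Every inner row earns less than $\eta2^m$. So an inner row can be a best response only if $\hat q$ lies in
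\[
V_\eta=\{\xi\in\Delta(\{0,\ldots,m\}):g(\xi)\le\eta2^m\}.
\]
The function $g$ is continuous, nonnegative, and zero only at $\theta$. Hence $V_\eta$ shrinks to $\{\theta\}$ as $\eta\to0$. We always take $\eta$ small enough that
\begin{equation}\label{eq:eta}
\xi_l>(1-2^{-m-1})\theta_l\quad\mbox{for all $\xi\in V_\eta$ and all $l$.}
\end{equation}
We need two lemmas. The first computes the result of iterated deletion; the second chooses $\theta$ and $\eta$.

\begin{lemma}\label{lem:digits}
Write $t=\sum_{j=1}^mt_j2^{m-j}$ with $t_j\in\{0,1\}$. In $u^t$, column $y_j$ is deleted in round $2j$ if $t_j=1$, and is never deleted if $t_j=0$.
\end{lemma}

\begin{proof}
Let $Y$ be a set of columns that meets every block. A row that is the unique best response to some conjecture concentrated on $Y$ is justified by $Y$, since the conjecture can be perturbed to have support $Y$. In particular, $a_l$ is justified by $Y$: by (\ref{eq:eta}), it is the unique best response to any column in $C_l$. For an inner row $r$, let
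\[
\kappa(r,Y)=\sum_{l=0}^m\ \min_{y\in Y\cap C_l}\kappa(r,y).
\]
We claim that $r$ is justified by $Y$ iff $\kappa(r,Y)\le t$.

Suppose that $\kappa(r,Y)\le t$, and put probability $\theta_l$ on a minimizing column in each block $C_l$. The outer rows earn 0, and $r$ earns $\eta(t+\frac12-\kappa(r,Y))>0$. The column chosen in $C_0$ costs $r$ less than $2^m$, so it costs every other inner row $2^m$, and those rows earn less than 0. Thus $r$ is the unique best response. Conversely, suppose that $\kappa(r,Y)\ge t+1$ and that $r$ is a best response to a conjecture $q$ with support $Y$. Then $\hat q\in V_\eta$, so by (\ref{eq:eta}), $r$ earns less than
\[
\eta\bigl(t+\tfrac12-(1-2^{-m-1})(t+1)\bigr)\le0\le g(\hat q).
\]
This contradiction proves the claim.

Next, let $X$ be a set of rows that contains the outer rows. Against $a_0$ the best columns are the $w_j$, which have identical payoffs for player 2. Against $a_j$, for $j\ge1$, they are $y_j$ and $\bar y_j$, whose expected payoffs under a conjecture $p$ differ by $p(c_j)-p(x_j)$. Against $c_j$, for $j<m$, the unique best column is $e_{j+1}$, which is worse than $w_1$ against every other row. Considering conjectures with support $X$ that put almost all their weight on one row, we find that
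\begin{itemize}
\item each $w_j$ is justified by $X$;
\item $e_{j+1}$ is justified by $X$ iff $c_j\in X$;
\item $y_j$ fails to be justified by $X$ iff $x_j\in X$ and $c_j\notin X$;
\item $\bar y_j$ fails to be justified by $X$ iff $c_j\in X$ and $x_j\notin X$.
\end{itemize}
Along a decreasing sequence of sets $X$, the last two cases cannot both occur for the same $j$. It follows by induction on $h$ that $X_2^h$ meets every block and $X_1^h$ contains the outer rows. So these rules apply in every round.

We always have $\kappa(c_1,Y)=2^m>t$, and for $j\ge2$ we have $\kappa(c_j,Y)\le t$ iff $e_j\in Y$. Hence $c_j$ is deleted in round $2j-1$, and $e_{j+1}$ in round $2j$. Consequently, $y_j$ is deleted in round $2j$ if $x_j\in X_1^{2j-1}$, and is never deleted otherwise. Since $\kappa(x_j,Y)$ can only grow as $Y$ shrinks, $x_j\in X_1^{2j-1}$ iff $\kappa(x_j,X_2^{2j-2})\le t$. Assuming the lemma for all $h<j$, we have
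\[
\kappa(x_j,X_2^{2j-2})=2^{m-j}+\sum_{h<j}t_h2^{m-h},
\]
which is at most $t$ iff $t_j=1$. The lemma follows by induction on $j$.
\end{proof}

\begin{lemma}\label{lem:generic}
Given finitely many polyhedra in $\Delta(\Sigma_2)$, we can choose $\theta$ and $\eta$ so that (\ref{eq:eta}) holds and each of the polyhedra $P$ has one of the following properties:
\begin{itemize}
\item[(i)] no inner row is a best response to any $q\in P$ in any $u^t$;
\item[(ii)] for each $l$, there is some $q\in P$ to which $a_l$ is the unique best response in every $u^t$.
\end{itemize}
\end{lemma}

\begin{proof}
Each set $\hat P=\{\hat q:q\in P\}$ is convex, so its boundary in the simplex $\Delta(\{0,\ldots,m\})$ is nowhere dense. Choose a strictly positive $\theta$ on none of these boundaries. It has a neighborhood $V$ such that each $\hat P$ either contains $V$ or is disjoint from it. Choose $\delta>0$ so that $V$ contains the points $\theta^l=(1-\delta)\theta+\delta\mathbf 1_l$, where $\mathbf 1_l$ is the $l$th unit vector. Then choose $\eta$ so that (\ref{eq:eta}) holds and $V_\eta\subseteq V\setminus\{\theta^0,\ldots,\theta^m\}$.

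If $\hat P$ is disjoint from $V$, then (i) holds. Otherwise, for each $l$, $P$ contains some $q$ with $\hat q=\theta^l$. At this conjecture, $a_l$ earns a positive amount, the other outer rows earn $-\delta$, and no inner row is a best response. So (ii) holds.
\end{proof}

We can now finish the proof of the theorem. Let $\T$ be any finite set of tests, and apply Lemma~\ref{lem:generic} to the polyhedra in its tests for player 1. We claim that $u^t\preceq_\T u^{t+1}$. Tests for player 2 are unaffected by $t$. So are tests on a polyhedron with property (i), since the payoffs of the outer rows do not depend on $t$. On a polyhedron with property (ii), every $u^t$ passes the positive tests for outer rows and, as there are at least two outer rows, all the negative tests. This leaves the positive tests for inner rows. Going from $u^t$ to $u^{t+1}$ adds $\eta$ to all payoffs of all inner rows, so an inner row that was a best response to $q$ remains one. This proves the claim.

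In going from $t$ to $t+1$, some digit $t_j$ changes from 0 to 1. Since $k\ge2m$, Lemma~\ref{lem:digits} gives $y_j\in\IA^k(u^t)\setminus\IA^k(u^{t+1})$. The chain $u^0,\ldots,u^{2^m-1}$ thus has $2^m-1$ reversals.
\end{proof}

So far, a formula could be tailored to the strategy sets. To discuss conditions that are the same in all games, define a \emph{sentence} to be a closed finite expression built as before, but with variables for strategies in place of their names, and with equality, quantifiers over strategies, and a common-belief operator. Once the strategy sets are given, a sentence expands into a tame formula, with quantifiers becoming finite conjunctions and disjunctions.

\begin{corollary}\label{cor:ia}
Consider tame formulas that characterize $\IA^\infty$ in $N\times N$ games.
\begin{itemize}
\item[(a)] The least number of $\Diamond$-subformulas is between $\lfloor N/4\rfloor$ and $2N$.
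\item[(b)] If $\Diamond$ may be nested to depth at most $d\ge1$, the least number is between $d(2^{\lfloor N/4\rfloor/d}-1)$ and $d\,4^{N/d}$.
\item[(c)] No sentence characterizes $\IA^\infty$ for infinitely many $N$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Corollary~\ref{cor:number} and Theorem~\ref{thm:ia}. For (b), a formula with $s$ $\Diamond$-subformulas and nesting depth at most $d$ has a budget $(b_1,\ldots,b_d)$ with sum $s$. By Theorems~\ref{thm:main} and~\ref{thm:ia} and the inequality of arithmetic and geometric means, $2^{\lfloor N/4\rfloor}\le\prod_l(b_l+1)\le(1+s/d)^d$. Conversely, $b_l=\lfloor4^{N/d}\rfloor$ suffices. For (c), the expansions of a fixed sentence have bounded nesting depth of $\Diamond$, and each occurrence of $\Diamond$ with $v$ free variables contributes at most $N^v$ $\Diamond$-subformulas. This contradicts (b) for large $N$.
\end{proof}

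One might suspect that the lower bound is an artifact of standard probability. To see that it is not, define an \emph{LPS structure} like a structure, except that $\PR_i(\omega)$ is a nonempty finite sequence $(\mu_0,\mu_1,\ldots)$ of measures. Its length and the numbers $\mu_h(E)$ are measurable in $\omega$, and each $\mu_h$ gives probability 1 to the states where $i$ has the same strategy and sequence. Now $\RAT_i$ means that $i$'s strategy maximizes his sequence of expected payoffs lexicographically, and $\Diamond$ ranges over LPS structures. Each inequality refers to one specified level $h$, and is false if that level is absent.

In place of $B_i$, we allow any collection of \emph{qualitative operators}. Such an operator maps lists of events to events, in a way that depends on the structure only through $(\Omega,\strat,\F)$ and the null sets of each level of each player's sequence at each state. The generalized belief operator of \citet{HP19} is an example. Tameness and budgets are defined as before.

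\begin{theorem}\label{thm:lps}
If a tame formula with qualitative operators and budget $(b_1,\ldots,b_d)$ characterizes $\IA^k$ over LPS structures, then $\prod_l(b_l+1)\ge2^m$, where $m=\lfloor\min(k/2,N/4)\rfloor$.
\end{theorem}

\begin{proof}
We can assume that $m\ge1$. The proof that (c) implies (a) in Theorem~\ref{thm:main} uses Lemma~\ref{lem:transfer} only for consecutive games in a chain. So it suffices to prove the conclusion of that lemma for $u=u^t$ and $u'=u^{t+1}$. Define $\Lambda$, $\lambda$, and the 1-cells $Q$ as before, using player 1's level-0 inequalities. Choose $\theta$ and $\eta$ by applying Lemma~\ref{lem:generic} to the polyhedra $P_Q$.

We change only player 1's measures $\mu_0$. At a state $\omega$, let $r=\strat_1(\omega)$, and let $Q$ be the cell determined by $\mu_0$. If $P_Q$ has property (i), we make no change. Only outer rows are optimal at level 0, so the lexicographic best responses are the same in both games. We also make no change if $r$ is an inner row and is rational in $u^t$. In $u^{t+1}$ it beats every outer row at level 0, and the comparisons between inner rows are as before, so it is still rational.

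In the remaining cases $P_Q$ has property (ii). Use (\ref{eq:reweight}) with a fixed $p\in Q$ against which some $a_l$ is the unique best response, taking $a_l=r$ if player 1 was rational and $a_l\ne r$ if he was not.

In all cases, $\RAT_1$ keeps its truth value. The null sets, the cells, and all other measures are unchanged. The verification that we have a structure and the induction on subformulas now go through as in Lemma~\ref{lem:transfer}.
\end{proof}

BFK's type structures have an additional feature: every type is paired with every strategy. The change of measure above does not preserve this feature, and we make no claim about operators that exploit it to inspect the rationality of unplayed strategies. Access to unplayed best responses does not, however, remove the need for rich structures. We show this for standard probability, where HP's formulas have models with $O(N^3)$ states.

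Call a property of triples $(M,u,\omega)$ \emph{internal} if it depends on $u$ only through the sets of best responses to the conjectures held at states of $M$. Every $\Diamond$-free formula, tame or not, defines an internal property. This remains so if we add propositions saying that $\sigma$ is a best response for $i$.

\begin{proposition}\label{pro:size}
Suppose that $N\ge4$, $k\ge2$, and an internal property characterizes $\IA^k$. Then there are a game $u$ and a strategy $y^*\in\IA^k(u)$ such that every structure in which the property holds at a state where $y^*$ is played has at least $2^{\lfloor N/2\rfloor}$ states.
\end{proposition}

\begin{proof}
Let $m=\lfloor N/2\rfloor$, and divide the columns into blocks $C_1,\ldots,C_m$ of size at least 2. The rows are $a_1,\ldots,a_m$, $x$, and one or more copies of a row $c$. Let $u_1(a_l,y)=m\mathbf 1[y\in C_l]-1$, and let $x$ and $c$ always earn $-1$. Player 2's payoffs are all 0, except that one column $y^*$ earns 1 against $c$ and $-1$ against $x$. Rows $x$ and $c$ are deleted in the first round, and no column is ever deleted.

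Suppose that the property holds at a state where $y^*$ is played, in a structure $M$ with fewer than $2^m$ states. Then there is a set $Y$, consisting of one column from each block, such that the uniform distribution $q_Y$ on $Y$ is not player 1's conjecture at any state. The function
\[
f(q)=\bigl(m\max_lq(C_l)-1\bigr)+q(\Sigma_2\setminus Y)
\]
is positive except at $q_Y$. Choose $\eta>0$ smaller than its value at each of player 1's conjectures in $M$. Obtain $u'$ from $u$ by setting $u_1'(x,y)=\eta-\mathbf 1[y\notin Y]$. Row $x$ is a best response to $q$ in $u'$ iff $f(q)\le\eta$. So the best responses at all states of $M$ are unchanged, and the property still holds. But $x$ is the unique best response to $q_Y$ in $u'$. It therefore survives the first round, while $c$ does not, and $y^*$ is deleted in the second round. This is a contradiction.
\end{proof}

\section{Forward Induction and Equilibrium}

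\subsection{Forward Induction}\label{sec:fi}

Like iterated admissibility, extensive-form rationalizability \citep{Pearce84} is usually characterized using complete structures \citep{BS02}. We now show that, for generic payoffs, its outcomes can be characterized with neither completeness nor $\Diamond$. The idea is that iterated deletion in a game that passes more tests is a legitimate, possibly slower, order of deletion in a game that passes fewer. If the order does not affect outcomes, there can be no reversals.

Fix a finite game tree with perfect recall and no chance moves. Let $Z$ be its set of terminal nodes and $o(\vec\sigma)$ the node reached by $\vec\sigma$. A game on the tree is a point of $\mathbb R^{nZ}$, which we identify with its normal form.

Let $X$ be a product of sets of strategies. A strategy $\sigma\in X_i$ is \emph{weakly dominated within $X$} if some $\alpha\in\Delta(X_i)$ weakly dominates it on $X_{-i}$. Following \citet{CM13}, say that $\tau\in X_{-i}$ \emph{distinguishes} $\sigma$ and $\alpha$ if $(\sigma,\tau)$ and $(\alpha,\tau)$ induce different distributions on $Z$. Then $\sigma$ is \emph{distinguishably dominated within $X$} if there is some $\alpha\in\Delta(X_i)$ such that a distinguishing $\tau$ exists and $\alpha$ does strictly better than $\sigma$ against every such $\tau$.

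For either notion, a \emph{deletion sequence} is a finite decreasing sequence of product sets, starting with $\vec\Sigma$, in which each step removes only strategies dominated within the current set. It is \emph{exhaustive} if no strategy is dominated within its last set.

\begin{proposition}[\citealp{CM13}]\label{pro:cm}
For every game on the tree, all exhaustive deletion sequences for distinguishable dominance end in sets $X$ with the same image $o(X)$. This image is the set of extensive-form rationalizable outcomes (with correlated beliefs allowed).
\end{proposition}

\begin{theorem}\label{thm:fi}
For every finite tree with perfect recall and no chance moves, there is an open set $\G\subseteq\mathbb R^{nZ}$ of full measure on which the extensive-form rationalizable outcomes have reversal number $0$. Hence they are characterized on $\G$ by a finite $\Diamond$-free formula.
\end{theorem}

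\begin{proof}
We need two lemmas. Both are versions of known facts (for the first, compare \citealp{Shimoji04}); we prove them in the form that we use.

\begin{lemma}\label{lem:dd}
There is an open set $\G$ of full measure on which weak and distinguishable dominance within $X$ coincide for every $X$.
\end{lemma}

\begin{proof}
Fix $X$, $i$, and $\sigma\in X_i$. Let $A$ (resp., $A'$) be the set of payoff vectors $v\in\mathbb R^Z$ for $i$ under which $\sigma$ is not weakly (resp., distinguishably) dominated within $X$. Distinguishable dominance implies weak dominance, so $A\subseteq A'$.

Given $v\in A'$ and $\varepsilon>0$, obtain $v_\varepsilon$ by adding $\varepsilon$ at each terminal node that $\sigma$ allows. If $\sigma$ allows $o(\sigma',\tau)$, then both $\sigma$ and $\tau$ follow the path to that node, so it equals $o(\sigma,\tau)$. Hence, for all $\alpha$ and $\tau$,
\[
v_\varepsilon(\alpha,\tau)-v_\varepsilon(\sigma,\tau)
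=v(\alpha,\tau)-v(\sigma,\tau)-\varepsilon\,\alpha\{\sigma':o(\sigma',\tau)\ne o(\sigma,\tau)\}.
\]
If $\alpha$ weakly dominated $\sigma$ under $v_\varepsilon$, it would therefore distinguishably dominate $\sigma$ under $v$. So $v_\varepsilon\in A$, and $A'$ is contained in the closure $\overline A$. Since $A$ is semialgebraic, the closure of $\overline A\setminus A$ has dimension less than $|Z|$. Removing these closed null sets for the finitely many choices of $X$, $i$, and $\sigma$ gives $\G$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $\vec\Sigma=Y^0\supseteq Y^1\supseteq\cdots$ be product sets such that $Y_i^{k+1}$ contains every strategy in $Y_i^k$ that is justified by $Y_{-i}^k$ in $u$. Then every strategy in $Y_i^k\setminus Y_i^{k+1}$ is weakly dominated within $Y^k$ in $u$.
\end{lemma}

\begin{proof}
We first show by induction that $Y_i^k$ contains a best response to every conjecture in $\Delta(Y_{-i}^k)$. This is clear for $k=0$. If it holds for $k$, then $Y_i^{k+1}$ contains a best response to every conjecture with support $Y_{-i}^k$. Taking limits, it contains one for every conjecture in $\Delta(Y_{-i}^k)\supseteq\Delta(Y_{-i}^{k+1})$.

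Now suppose that $\sigma\in Y_i^k$ is not weakly dominated within $Y^k$. By Pearce's result, it is optimal among $Y_i^k$ for a conjecture with support $Y_{-i}^k$. By what we just showed, it is then optimal among $\Sigma_i$, so $\sigma\in Y_i^{k+1}$.
\end{proof}

Returning to the theorem, take $\G$ from Lemma~\ref{lem:dd} and let $u\in\G$. By Lemma~\ref{lem:slow}, the sets $X^k(u)$ form a deletion sequence for $u$. It is exhaustive, since every surviving strategy is justified by the others' surviving strategies. By Proposition~\ref{pro:cm}, the extensive-form rationalizable outcomes of $u$ are $o(X^\infty(u))$.

Let $\T$ be the set of support tests, and suppose that $u\preceq_\T u'\in\G$. A strategy justified by a set in $u$ is justified by it in $u'$, so the sets $X^k(u')$ satisfy the hypothesis of Lemma~\ref{lem:slow} for $u$. They thus form a deletion sequence for $u$. Extend it to an exhaustive one, ending in $Y\subseteq X^\infty(u')$. By Proposition~\ref{pro:cm},
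\[
o(X^\infty(u))=o(Y)\subseteq o(X^\infty(u')).
\]
So there are no reversals, and Theorem~\ref{thm:main} applies with $d=0$.
\end{proof}

Note that the formula obtained here uses only standard probability and rationality in the normal form. It says nothing about how beliefs are revised.

\subsection{Equilibrium}

The familiar epistemic conditions for equilibrium use a common prior \citep{Aumann87} or knowledge of the exact conjectures \citep{AB95}. The next result shows that no tame formula can replace these assumptions, even if we want to know only which strategies may be played.

\begin{theorem}\label{thm:eq}
Let $\G$ be the set of all $4\times2$ games. Suppose that $S(u)$ is a set of rows that contains every row used in a Nash equilibrium of $u$, and only rows used in a correlated equilibrium of $u$. Then $\rho(S)=\infty$, so no tame formula characterizes $S$.
\end{theorem}

\begin{proof}
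Call the rows $a,b,c,d$ and the columns $L,R$, and identify a conjecture of player 1 with the probability of $R$. Given a finite set $\T$ of tests, the polyhedra in its tests for player 1 are intervals. Choose $\theta$ and $\varepsilon>0$ so that $J=[\theta-2\varepsilon,\theta+2\varepsilon]\subseteq(0,1)$ contains none of their endpoints.

Choose $u_1$ so that $a,b,c,d$ are best responses exactly on $[0,\theta-\varepsilon]$, $[\theta-\varepsilon,\theta]$, $[\theta,\theta+\varepsilon]$, and $[\theta+\varepsilon,1]$, respectively. Let $L$ earn 0, and let $R$ earn $\gamma(r)$ against row $r$, where $\gamma(a)=\gamma(b)=1$ and $\gamma(c)=\gamma(d)=-1$. Obtain $u'$ by exchanging player 1's payoffs for $b$ and $c$. Each of the intervals either contains $J$ or is disjoint from it, so $u$ and $u'$ pass the same tests in $\T$.

In $u'$ there is a Nash equilibrium in which player 1 mixes $a$ and $c$ equally and $R$ has probability $\theta-\varepsilon$. So $a\in S(u')$. Now let $\mu$ be a correlated equilibrium of $u$. Player 2's incentive constraints are $\sum_r\gamma(r)\mu(r,R)\ge0\ge\sum_r\gamma(r)\mu(r,L)$. Subtracting $\theta$ times the second sum from $1-\theta$ times the first gives
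\[
\sum_{r:\,\mu(r)>0}\gamma(r)\,\mu(r)\,\bigl(\mu(R\mid r)-\theta\bigr)\ge0.
\]
By player 1's incentive constraints, no term is positive, and the term for $a$ is negative if it is present. So $\mu(a)=0$, and $a\notin S(u)$. Chains that alternate between $u'$ and $u$ thus have arbitrarily many reversals.
\end{proof}

\section{Infinitary Characterizations}\label{sec:inf}

We finally drop the restriction to tame formulas. Two games are \emph{best-response equivalent} if each player has the same best responses in both to every conjecture. A solution concept is \emph{Borel} if $\G$ and the sets $\{u\in\G:z\in S(u)\}$ are Borel.

\begin{theorem}\label{thm:inf}
For a Borel solution concept $S$, the following are equivalent:
\begin{itemize}
\item[(a)] $S(u)=S(u')$ whenever $u,u'\in\G$ are best-response equivalent;
\item[(b)] $S$ is characterized by a $\Diamond$-free formula of $\Lang^\infty$;
\item[(c)] $S$ is characterized by a formula of $\Lang^\infty$.
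\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (c). An induction on formulas shows that every formula defines the same set in $(M,u)$ as in $(M,u')$ if $u$ and $u'$ are best-response equivalent. So (c) implies (a).

To see that (a) implies (b), define a \emph{record} $K$ to be a family of finite sets $K_{i,\sigma,+},K_{i,\sigma,-}\subseteq\Delta(\Sigma_{-i})$, for all $i$ and $\sigma\in\Sigma_i$. It is \emph{correct for $u$} if each $\sigma$ is a best response in $u$ to all members of $K_{i,\sigma,+}$ and to no member of $K_{i,\sigma,-}$. The conjectures to which $\sigma$ is a best response form a polytope. Let $E_i(u)$ be the finite set of all vertices of these polytopes for player $i$. Let $K(u)$ be the record, correct for $u$, in which $K_{i,\sigma,+}\cup K_{i,\sigma,-}=E_i(u)$ for all $i$ and $\sigma$.

\begin{lemma}\label{lem:record}
If $K(u)$ is correct for $u'$, then $u$ and $u'$ are best-response equivalent.
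\end{lemma}

\begin{proof}
The two games have the same best responses at each point of $E_i(u)$. Given a conjecture $q$ of player $i$, let $\sigma$ be a best response to it in $u$. Write $q$ as a convex combination, with positive weights, of vertices $q_1,\ldots,q_r$ of the polytope for $\sigma$. In both games, $\sigma$ is a best response to every $q_h$. Hence, in both games, a strategy is a best response to $q$ iff it is a best response to every $q_h$.
\end{proof}

Listing each finite set in lexicographic order identifies the space of records with a countable disjoint union of semialgebraic sets. On each of these, the relations ``$K=K(u)$'' and ``$K$ is correct for $u$'' are semialgebraic. For $z\in Z$, the sets
\begin{align*}
&\{K(u):u\in\G,\ z\in S(u)\},\\
&\{K:K\mbox{ is correct for some $u'\in\G$ with }z\notin S(u')\}
\end{align*}
are therefore analytic. They are disjoint, by (a) and Lemma~\ref{lem:record}. By Lusin's separation theorem \citep[Theorem 14.7]{Kechris95}, some Borel set $H_z$ of records contains the first and is disjoint from the second.

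It remains to express records in the language. Let $\T^*$ be the countable set of tests $(i,\sigma,P,\pm)$ in which $P$ is the intersection of $\Delta(\Sigma_{-i})$ with an open box with rational corners. Define $\beta(K)\in\{0,1\}^{\T^*}$ to be 1 at such a test iff $P$ meets $K_{i,\sigma,\pm}$. The map $\beta$ is Borel and injective, so it takes Borel sets to Borel sets \citep[Theorem 15.1]{Kechris95}. Every Borel subset of $\{0,1\}^{\T^*}$ is obtained from the coordinates by complements and countable intersections. So there is a $\Diamond$-free formula $\psi_z$ that holds exactly when the vector of truth values of the formulas $W_T$ of Section~\ref{sec:main}, for $T\in\T^*$, lies in $\beta(H_z)$. We claim that $\bigvee_z(\out(z)\wedge\psi_z)$ characterizes $S$.

If $z\in S(u)$, apply Lemma~\ref{lem:witness} with $A_i=\Sigma_i\times E_i(u)$ and a profile whose outcome is $z$. At the resulting state the vector of truth values is $\beta(K(u))$, so $\out(z)\wedge\psi_z$ holds.

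Conversely, suppose that $u'\in\G$ and $(M,u',\omega)\models\psi_z$. The vector of truth values at $\omega$ is $\beta(K)$ for some $K\in H_z$. Fix $i$, $\sigma$, and a sign. Restrict $\PR_{i+1}(\omega)$ to the event $\play_i(\sigma)\wedge{\pm}\RAT_i$, and consider the measure that this induces on $i$'s conjectures. It gives positive mass to a rational open box iff the box meets the finite set $K_{i,\sigma,\pm}$. It is therefore concentrated on that set and gives positive mass to each of its points. So each of these points is $i$'s conjecture at some state satisfying $\play_i(\sigma)\wedge{\pm}\RAT_i$. Thus $K$ is correct for $u'$. Since $K\in H_z$, we have $z\in S(u')$.
\end{proof}

Iterated admissibility and the strategies used in Nash, correlated, or perfect equilibrium are semialgebraic and depend only on best responses, so they all have characterizations in $\Lang^\infty$. In particular, tameness cannot be dropped from Corollary~\ref{cor:ia} or Theorem~\ref{thm:eq}. On the other hand, consider a $3\times2$ game in which player 1's rows pay $(3,0)$, $(0,3)$, and $(1,1)$. The third row is his only maximin strategy and his only regret-minimizing strategy, among pure strategies. It is neither once its payoffs are changed to $(-1,-1)$, although no best response changes. So neither maximin nor iterated regret minimization in pure strategies is characterized by any formula of $\Lang^\infty$, which gives a precise form to the remark of \citet{HM16}.

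\end{document}
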